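# The Limiting Error of Banded Density Compensation for Jittered Fourier Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In frame theoretic convolutional gridding the density compensation factors form a banded matrix. This paper determines how close the best such matrix brings the reconstruction operator to the identity. We consider $2n+1$ Fourier modes, a constant window, and $2n+1$ samples whose jitters are independent and identically distributed, with mean zero, variance $\sigma^2$ and size at most $\theta<1/2$. The smallest operator norm error converges almost surely to $\tanh(\pi\sigma)$ whenever the bandwidth is $o(n)$ and grows faster than a critical bandwidth. The critical bandwidth is $\log n$, $\log n\log\log n$ or $(\log n)^{4\theta}$ according as $\theta<1/4$, $\theta=1/4$ or $\theta>1/4$. For uniform jitter, and more generally for laws with polynomial mass near $\pm\theta$, this threshold is sharp: below it the limit is $\sin(2\pi\min\{\theta,1/4\})$, which diagonal weights already attain. Above the threshold, the best banded preconditioner has limiting condition number $e^{2\pi\sigma}$, even beyond Kadec's $1/4$ bound.

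## 1. Introduction

Magnetic resonance imaging and synthetic aperture imaging produce Fourier data at frequencies that do not lie on a uniform grid. Convolutional gridding reconstructs an image by weighting these data and applying an adjoint transform. The weights are called density compensation factors (DCFs). Gelb and Song [8] proposed to replace the diagonal matrix of DCFs by a matrix $D$ with $2r-1$ nonzero diagonals, and this method has since been used in sonar imaging [13]. A full matrix gives the frame approximation, while $r=O(\log n)$ keeps the cost of applying $D$ at the level of the FFT. In their experiments on a smooth target, the logarithmic bandwidth was enough for convergence.

The comparison of gridding with the frame approximation in [8] is an operator estimate, valid for all data. It is therefore natural to ask how small the operator error can be made, and what a wider band buys. We answer this for the jittered frequencies $\lambda_j=j+\tau_j$, $|j|\le n$, with as many modes as samples and a constant window. Let the $\tau_j$ be independent and identically distributed (iid), with mean zero, variance $\sigma^2$ and $|\tau_j|\le\theta<1/2$. Let $E_n(r)$ be the worst relative error over trigonometric polynomials of degree $n$, minimized over all $D$ of bandwidth $r$. Put
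$$
r_n^*=\begin{cases}\log n,&\theta<1/4,\\ \log n\,\log\log n,&\theta=1/4,\\ (\log n)^{4\theta},&\theta>1/4.\end{cases}\tag{1.1}
$$
We prove that, almost surely,
$$
E_n(r)\longrightarrow\begin{cases}\sin(2\pi\min\{\theta,1/4\}),& r/r_n^*\to0,\\ \tanh(\pi\sigma),& r/r_n^*\to\infty\ \text{ and }\ r/n\to0.\end{cases}\tag{1.2}
$$
The first line requires the mild condition (3.4) on the mass near $\pm\theta$, which uniform jitter satisfies. Thus the error has two plateaus, one set by the largest jitter and the other by its variance. For the uniform jitter with $\theta=1/4$ used in [8], the error tends to $1$ when $r=O(\log n)$. It tends to $0.4247\ldots$ when $r=(\log n)^2$, and to the same number when $r=n/\log n$. These are worst case statements, and they do not conflict with convergence for a fixed smooth function.

Earlier work concerns mainly diagonal weights or the unweighted system. With enough oversampling, diagonal DCFs give stable reconstructions [1] and even exact ones [12]. Wind-Andersen [18] studies infinitesimal perturbations in the Frobenius norm, and shows that at critical sampling diagonal weights remove none of the first order error. For $\theta<1/4$, Kadec's theorem [11] gives the frame bounds $1-\sin2\pi\theta$ and $(2-\cos\pi\theta+\sin\pi\theta)^2$; see [19] for a discrete version. Vellucci and Samad [16] obtain the bounds $1\pm\sin2\pi\theta$ when every jitter equals $\pm\theta$. Our Proposition 3.5 obtains these bounds for arbitrary jitter of size at most $\theta<1/4$ by means of explicit weights. For $\theta\ge1/4$, Chen, Lin and Zhang [3] determine the worst case conditioning of the discrete problem up to a logarithm. Fast direct solvers such as [17] use low rank structure away from the diagonal, which a banded matrix discards. We know of no earlier determination of the optimal banded error or of the critical bandwidth.

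Our analysis rests on the generating function of the nodes, a classical tool in the theory of exponential bases [9]. Chistyakov and Lyubarskii [4] studied it for independent random perturbations. We show that the second plateau is determined by the mean square of this function, and that the critical bandwidth is determined by its highest peaks.

Section 2 links the gridding error to the generating function for deterministic nodes and constructs an asymptotically optimal banded matrix. Section 3 treats jittered sampling and proves (1.2). Section 4 gives applications to preconditioning and to product grids, and Section 5 concludes.

## 2. Banded Gridding and the Generating Function

### 2.1. The Banded Gridding Error

Let $\lambda_j=j+\tau_j$ for $|j|\le n$, where $|\tau_j|\le\theta<1/2$. For $|j|>n$ we set $\tau_j=0$ and $\lambda_j=j$. We center the image interval at the origin, which changes the matrices of [8] only by diagonal unitary factors. With the window $w\equiv1$, the sampling and regridding matrices are
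$$
\Psi=[\operatorname{sinc}(\lambda_j-l)]_{|j|,|l|\le n},\qquad \Omega=\Psi^*,\qquad \operatorname{sinc}u=\frac{\sin\pi u}{\pi u}.
$$
The window used in the experiments of [8] differs from $1$ by at most $2.5\times10^{-5}$.

A trigonometric polynomial with coefficient vector $\boldsymbol c$ has data $\Psi\boldsymbol c$, and gridding returns $\Psi^*D\Psi\boldsymbol c$. We say that $D$ has *bandwidth $r$* if $D_{jk}=0$ for $|j-k|\ge r$, and we define
$$
E_n(r)=\min\{\|I-\Psi^*D\Psi\|:\ D\text{ has bandwidth }r\}.
$$
Here $\|\cdot\|$ is the spectral norm; for functions it is the norm of $L^2(\mathbb R)$. Clearly $E_n(r)\le1$, and $E_n(r)$ is nonincreasing in $r$. By taking Hermitian parts we may assume that a minimizer is Hermitian.

We work with Fourier transforms of images. A function has *spectrum in $S$* if it has the form $\int_S g(x)e^{2\pi ixu}\,dx$. Let $PW$ be the space of $L^2$ functions with spectrum in $[-\frac12,\frac12]$. The functions $\operatorname{sinc}(u-l)$, $l\in\mathbb Z$, are an orthonormal basis of $PW$. Let $X$ be the span of those with $|l|\le n$. Then
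$$
\|I-\Psi^*D\Psi\|=\sup_{\substack{f,g\in X\\ \|f\|=\|g\|=1}}|\langle f,g\rangle-Q_D(f,g)|,\qquad Q_D(f,g)=\sum_{j,k}D_{jk}f(\lambda_k)\overline{g(\lambda_j)}.\tag{2.1}
$$

The generating function $F$ and its fluctuation $W$ are defined by
$$
R(z)=\prod_{|j|\le n}\frac{z-\lambda_j}{z-j},\qquad F(z)=R(z)\sin\pi z,\qquad W(z)=F(z)-\sin\pi z.
$$
The elements of $X$ are the functions $p(z)\sin\pi z/\prod_{|j|\le n}(z-j)$, where $p$ is a polynomial of degree at most $2n$. Hence $W\in X$, and every $f\in X$ has the Lagrange expansion
$$
f(z)=F(z)\sum_{|j|\le n}\frac{c_j}{z-\lambda_j},\qquad c_j=\frac{f(\lambda_j)}{F'(\lambda_j)}.\tag{2.2}
$$
In particular, $\Psi$ is invertible.

For an integer $\ell\ge1$, call the intervals $J=[k\ell-\frac12,(k+1)\ell-\frac12)$, $k\in\mathbb Z$, *blocks*. Write $\langle h\rangle_J$ for the mean of $h$ over $J$.

**Definition 2.1.** The nodes are *$(\beta,\varepsilon,\ell)$-regular* if every block $J$ satisfies
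$$
|\langle We^{i\pi u}\rangle_J|\le\varepsilon,\qquad \langle W^2\rangle_J\le\beta^2+\varepsilon,
$$
and every block $J\subset[-n/2,n/2]$ satisfies $\langle W^2\rangle_J\ge\beta^2-\varepsilon$.

For the rest of Section 2 we fix $\beta>0$ and assume that the nodes are $(\beta,\varepsilon,\ell)$-regular with $\varepsilon$ small. Constants depend only on $\beta$. For functions, $O(\varepsilon)$ denotes an error in $L^2$. We put $\xi=\varepsilon/\ell$, and let $\Pi$ be the orthogonal projection onto the functions with spectrum in $[-\frac12+\xi,\frac12-\xi]$.

Suppose that $\langle|h|\rangle_J\le K$ on every block, and let $h_\ell$ be the step function of block means of $h$. Subtracting a constant from a test function $\phi$ on each block gives
$$
\Big|\int(h-h_\ell)\phi\Big|\le2K\ell\,\|\phi'\|_{L^1}.\tag{2.3}
$$
If $v_1,v_2$ have spectrum in $[-t,t]$, then $\|(v_1\overline{v_2})'\|_{L^1}\le4\pi t\|v_1\|\|v_2\|$. Taking $h=F^2$ gives
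$$
\|Fv\|^2\le C(1+\ell t)\|v\|^2\quad\text{if $v$ has spectrum in }[-t,t].\tag{2.4}
$$
Taking $h=W^2$ and $h=We^{\pm i\pi u}$ gives
$$
\|Wv\|\le(\beta+C\varepsilon)\|v\|,\qquad\|Wv-\Pi(Wv)\|\le C\varepsilon\|v\|\quad\text{if $v$ has spectrum in }[-\xi,\xi].\tag{2.5}
$$
For the last inequality, write $Wv-\Pi(Wv)=e^{i\pi u}v_1+e^{-i\pi u}v_2$ with $v_1,v_2$ of spectrum in $[-\xi,\xi]$, and take the inner product with $Wv$.

### 2.2. Shifting the Reconstruction Interval

The same data can be interpolated by a function whose spectrum lies in a shifted interval. A banded matrix can hardly detect a shift much smaller than $1/r$. We will see that such a shift nevertheless changes the norm of the interpolant by a definite amount.

For $f\in X$ and $t\in\mathbb R$, let $U_tf\in X$ have the samples $e^{-2\pi it\lambda_j}f(\lambda_j)$, and put $S_tf=e^{2\pi itu}U_tf$. Then $S_tf$ has the same samples as $f$ and has spectrum in $[t-\frac12,t+\frac12]$. By (2.2),
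$$
S_tf=f-F\,V_tf,\qquad V_tf(u)=-2\pi i\int_0^t\gamma(x)e^{2\pi ixu}\,dx,\qquad\gamma(x)=\sum_jc_je^{-2\pi ix\lambda_j}.\tag{2.6}
$$
Thus the spectrum of $V_tf$ lies between $0$ and $t$. Since $U_sU_t=U_{s+t}$, we also have
$$
S_sU_tf=e^{-2\pi itu}S_{s+t}f.\tag{2.7}
$$

**Proposition 2.2.** *For all $f\in X$ and $t\in\mathbb R$,*
$$
\|V_tf\|+\|U_tf\|\le C(1+\ell|t|)^C\|f\|.
$$

*Proof.* Let $z=u+iy$ with $y>0$. The function $e^{i\pi z}W(z)$ is bounded and analytic in the upper half plane, so it is the Poisson integral of its boundary values. By (2.3), its modulus is at most $\varepsilon+C\ell/y$. Also
$$
\tfrac12(1-e^{-2\pi y})\le|e^{i\pi z}\sin\pi z|\le1 .
$$
Hence $|R(z)|\ge|e^{i\pi z}F(z)|\ge1/4$ for $y\ge y_0=C\ell$. Moreover,
$$
\Big|\frac{R'(z)}{R(z)}\Big|\le\sum_j\Big|\frac1{z-\lambda_j}-\frac1{z-j}\Big|\le\frac Cy .
$$
Indeed, the terms with $|j-u|\ge1$ are at most $|z-j|^{-2}$, and the at most two remaining terms are at most $2/y$ each. Integrating downward from $y_0$, we find
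$$
|e^{i\pi z}F(z)|^{-1}\le C(1+\ell/y)^C\qquad\text{for all }y>0.
$$

By (2.2), $f(z)/F(z)=-2\pi i\int_0^\infty\gamma(x)e^{2\pi ixz}dx$. On each horizontal line in the upper half plane, $e^{i\pi z}f(z)$ has norm at most $\|f\|$. Plancherel's theorem therefore gives
$$
\int_0^\infty|\gamma(x)|^2e^{-4\pi xy}\,dx\le C(1+\ell/y)^C\|f\|^2 .
$$
For $t>0$, the choice $y=1/t$ bounds $\|V_tf\|$. The bound for $\|U_tf\|=\|S_tf\|$ follows from (2.4) and (2.6). Complex conjugation gives the case $t<0$. ∎

**Proposition 2.3.** *Let $0\le a,b\le\xi$ and $f\in X$. Write $f=f_-+f_0+f_+$, where the three terms have spectra in $[-\frac12,-\frac12+a]$, $[-\frac12+a,\frac12-b]$ and $[\frac12-b,\frac12]$. Then*
$$
V_af=-2ie^{i\pi u}f_-+O(\varepsilon\|f\|),\qquad V_{-b}f=2ie^{-i\pi u}f_++O(\varepsilon\|f\|).
$$

*Proof.* Let $v=V_af$, so that $\|v\|\le C\|f\|$ by Proposition 2.2. The function
$$
S_af=f-\tfrac1{2i}e^{i\pi u}v+\tfrac1{2i}e^{-i\pi u}v-Wv
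$$
has no spectrum in $[-\frac12,-\frac12+a)$. Projecting onto this interval and using (2.5) gives $0=f_-+\frac1{2i}e^{-i\pi u}v+O(\varepsilon\|f\|)$. The second formula follows in the same way by projecting $S_{-b}f$ onto $(\frac12-b,\frac12]$. ∎

### 2.3. Linking the Gridding Error and the Generating Function

We can now write down the banded matrix. Fix a nonnegative Schwartz function $\varphi$ with $\int\varphi=1$ and $\varphi(0)>0$, whose Fourier transform $\hat\varphi$ is supported in $[-\frac12,\frac12]$. Consider the quadratic form on $X$ given by
$$
B(f)=\frac14\big\|S_{\xi/2}f+S_{-\xi/2}f\big\|^2+\frac{1+2\beta^2}{8}\,\Big\|\frac{S_{\xi/2}f-S_{-\xi/2}f}{F}\Big\|^2 .
$$
Write it as $B(f)=\sum_{j,k}B_{jk}f(\lambda_k)\overline{f(\lambda_j)}$, and set
$$
D^\circ_{jk}=\frac{B_{jk}}{1+\beta^2}\;\hat\varphi\Big(\frac{\lambda_k-\lambda_j}{r}\Big).\tag{2.8}
$$
For $r\ge2$ this Hermitian matrix has bandwidth $r$. Equivalently,
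$$
(1+\beta^2)\,Q_{D^\circ}(f,f)=\int B(U_tf)\,r\varphi(rt)\,dt.\tag{2.9}
$$
Averaging over modulations is a standard way to produce banded operators [14]. What is specific here is the choice of $B$.

**Theorem 2.4.** *For each $\beta>0$ there are $\varepsilon_0,C>0$ with the following property. Suppose that the nodes are $(\beta,\varepsilon,\ell)$-regular, $\varepsilon\le\varepsilon_0$, and $\ell/\varepsilon^2\le r\le\varepsilon^2n$. Then*
$$
\rho-C\varepsilon\le E_n(r)\le\|I-\Psi^*D^\circ\Psi\|\le\rho+C\varepsilon,\qquad\text{where }\ \rho=\frac{\beta}{\sqrt{1+\beta^2}} .
$$

*Proof.* **Upper bound.** Let $\|f\|=1$ and $|t|\le\xi/2$. Put $a=\xi/2+t$ and $b=\xi/2-t$. By (2.6) and (2.7),
$$
B(U_tf)=\|f-\tfrac12Fv\|^2+\frac{1+2\beta^2}8\|V_af-V_{-b}f\|^2,\qquad v=V_af+V_{-b}f.
$$
Decompose $f$ as in Proposition 2.3, and let $p^2=\|f_-\|^2+\|f_+\|^2$ and $q=\|f_0\|$, so that $p^2+q^2=1$. Since $V_af$ and $V_{-b}f$ are orthogonal,
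$$
\|V_af-V_{-b}f\|=\|v\|=2p+O(\varepsilon).
$$
Substituting $F=\sin\pi u+W$ and using Proposition 2.3 and (2.5), we get
$$
f-\tfrac12Fv=\tfrac12\big(f_-+f_++e^{2\pi iu}f_-+e^{-2\pi iu}f_+\big)+(f_0-g)+O(\varepsilon).
$$
Here $g$ is $\frac12\Pi(Wv)$, rescaled if necessary so that $\|g\|\le\beta p$; the rescaling changes it by $O(\varepsilon)$. The five terms on the right have disjoint spectra, so
$$
B(U_tf)=(1+\beta^2)p^2+\|f_0-g\|^2+O(\varepsilon).
$$

The two forms $(1+\beta^2)p^2+(q\pm\beta p)^2$ in $(p,q)$ have trace $2(1+\beta^2)$ and determinant $1+\beta^2$. Their eigenvalues are therefore $(1+\beta^2)(1\pm\rho)$. We always have $\|f_0-g\|\le q+\beta p$. If $q\ge\beta p$, we also have $\|f_0-g\|\ge q-\beta p$. If $q<\beta p$, then instead
$$
(1+\beta^2)p^2\ge1\ge(1+\beta^2)(1-\rho).
$$
In all cases
$$
\Big|\frac{B(U_tf)}{1+\beta^2}-1\Big|\le\rho+C\varepsilon\qquad(|t|\le\xi/2).
$$
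For the other values of $t$, Proposition 2.2 gives $B(U_tf)\le C(1+r|t|)^C$. Since $r\xi\ge1/\varepsilon$ and $\varphi$ decays rapidly, the range $|t|>\xi/2$ has weight $O(\varepsilon)$ in (2.9) and contributes $O(\varepsilon)$ to the integral. The upper bound now follows from (2.1).

**Lower bound.** Fix a Schwartz function $\chi$ of norm one with spectrum in $[0,1]$. Put $a=\varepsilon/r\le\xi$ and $v(u)=\sqrt a\,\chi(au)$. Since $an\ge1/\varepsilon$,
$$
\int_{|u|>n/4}|v|^2+\sum_{|l|>n}|v(l)|^2\le C\varepsilon^2 .
$$
Regularity and (2.3) give $\|Wv\|=\beta+O(\varepsilon)$. By (2.5), the function $g=\Pi(Wv)/\beta$ has norm $1+O(\varepsilon)$.

For $h\in PW$, the squared distance from $h$ to $X$ is $\sum_{|l|>n}|h(l)|^2$. Thus $e^{-i\pi u}v$ is within $O(\varepsilon)$ of $X$. The same is true of $g$. To see this, note that $Wv$ vanishes at the integers $|l|>n$, while $h=Wv-\beta g$ has spectrum in $[-1,1]$ and so satisfies $\sum_l|h(l)|^2\le2\|h\|^2\le C\varepsilon^2$.

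Given real $p,q$ with $p^2+q^2=1$, we can therefore choose a unit vector $f\in X$ with
$$
f=ip\,e^{-i\pi u}v-qg+O(\varepsilon).
$$
Proposition 2.3 gives $V_af=2pv+O(\varepsilon)$. By (2.4) and (2.6),
$$
S_af=ip\,e^{i\pi u}v-(q+2\beta p)g+O(\varepsilon).
$$
The two main terms are orthogonal. Choose $(p,q)$ to maximize $p^2+(q+2\beta p)^2$. Then
$$
\|U_af\|^2=\kappa+O(\varepsilon),\qquad\kappa=\big(\beta+\sqrt{1+\beta^2}\big)^2=\frac{1+\rho}{1-\rho}.\tag{2.10}
$$

Now let $D$ be a Hermitian minimizer, put $E=E_n(r)$, and let $\Phi(t)=Q_D(U_tf,U_tf)$. This is an exponential sum whose frequencies $\lambda_j-\lambda_k$ lie in $[-r,r]$. Moreover, $|\Phi(t)|\le2\|U_tf\|^2\le C(1+r|t|)^C$. Hence $s\mapsto\Phi(s/r)\varphi(s)$ is bounded by a constant and has spectrum in $[-2,2]$. Bernstein's inequality bounds its derivative, and so $\Phi(a)=\Phi(0)+O(\varepsilon)$. Therefore
$$
(1-E)\kappa-C\varepsilon\le\Phi(a)\le\Phi(0)+C\varepsilon\le1+E+C\varepsilon .
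$$
This gives $E\ge(\kappa-1)/(\kappa+1)-C\varepsilon=\rho-C\varepsilon$. ∎

**Remark 1.** No frame bound for the nodes is assumed in Theorem 2.4. This is what allows us to pass beyond $\theta=1/4$.

## 3. Jittered Sampling

From now on $(\tau_j)_{j\in\mathbb Z}$ is an iid sequence with mean zero, variance $\sigma^2>0$ and $|\tau_j|\le\theta<1/2$. For each $n$ we replace the terms with $|j|>n$ by zero, as before. Bandwidths $r=r_n$ are deterministic, and constants may depend on the law of the jitter. Define
$$
\mathcal Ha(l)=\sum_{j\ne l}\frac{a_j}{j-l},\qquad Y_l=\mathcal H\tau(l),\qquad\omega(p)=\sum_{i=1}^p(p/i)^{4\theta}.
$$
Then $\omega(p)\asymp r_n^*$ whenever $p\asymp\log n$. For $|u-l|\le\frac12$ and $j\neq l$ we have
$$
\log\frac{u-\lambda_j}{u-j}=\frac{\tau_j}{j-l}+O\big((j-l)^{-2}\big).
$$
Consequently
$$
|F(u)|\asymp|u-\lambda_l|\,e^{Y_l}\qquad(|u-l|\le\tfrac12).\tag{3.1}
$$

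We use the following classical facts. The operator $\mathcal H$ is bounded on $\ell^2$ and satisfies $\#\{|\mathcal Hb|>s\}\le C\|b\|_1/s$; see [10]. The Hilbert transform on the line satisfies the corresponding weak type inequality. We also use three concentration inequalities [2]:

- Hoeffding: $\mathbb Ee^{s\tau_j}\le e^{\theta^2s^2/2}$.
- McDiarmid: a function of $N$ independent variables, each of which can change it by at most $K$, deviates from its mean by more than $sK\sqrt N$ with probability at most $2e^{-2s^2}$.
- Talagrand: a convex $K$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by more than $sK$ with probability at most $Ce^{-cs^2}$.

### 3.1. Bandwidths Above the Threshold

To apply Theorem 2.4 we must control the mean of $F^2$ on every block. For $\theta\ge1/4$ the difficulty comes from rare high peaks. The first lemma is a variant of the Stein–Weiss distribution estimate for conjugate functions [15].

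**Lemma 3.1.** *Let $a$ be a real sequence with $|a_j|\le\theta$ and at most $N$ nonzero terms. For $i\le N$, the values of $e^{2\mathcal Ha}$ at any $i$ distinct integers cannot all exceed $C(N/i)^{4\theta}$.*

*Proof.* Regard $a$ as a step function, equal to $a_j$ on $[j-\frac12,j+\frac12)$. For $\frac12<\eta<1$ and $\operatorname{Im}z>0$, put
$$
A(z)=\frac{\eta}{2\theta}\int\frac{a(y)}{y-z}\,dy,\qquad G=\cosh A-1 .
$$
The jumps of $a$ are at most $2\theta$, so $G=O(|z-z_0|^{-\eta})$ at each jump point $z_0$. Also $G=O(|z|^{-2})$ at infinity. Hence $G\in H^1$ and $\int_{\mathbb R}G=0$.

On the real line, $\operatorname{Im}A=\eta\pi a/(2\theta)$. Thus $\operatorname{Re}G\ge0$ off the support of $a$, and $\operatorname{Re}G\ge-1$ on it. It follows that $\|\operatorname{Re}G\|_{L^1}\le2N$. The weak type inequality then gives $|\{|G|>t\}|\le CN/t$.

Now $|G|\ge\sinh|\operatorname{Re}A|-1$, and $\operatorname{Re}A(u)=\frac\eta{2\theta}\mathcal Ha(l)+O(1)$ for $|u-l|\le\frac14$. Therefore
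$$
\#\{\mathcal Ha>s\}\le CNe^{-\eta s/(2\theta)}\qquad(s\ge s_0),
$$
with $C$ and $s_0$ independent of $\eta$. Letting $\eta\to1$ proves the lemma. ∎

**Lemma 3.2.** *Let $I$ be a set of $\ell$ integers, let $s\ge0$, and put $Z_s=\sum_{l\in I}e^{2Y_l}\mathbf 1_{\{Y_l>s\}}$. For every integer $p\ge1$,*
$$
(\mathbb EZ_s^p)^{1/p}\le C\big(\ell e^{-2s}+\omega(p)\big).
$$

*Proof.* Expand the $p$th power. Each term is indexed by a set $K\subset I$ of size $k$, $1\le k\le p$, and by multiplicities $m_l+1$, $l\in K$, with $m_l\ge0$ and $\sum m_l=p-k$. Bounding each indicator by $e^{2Y_l-2s}$, we see that the term is at most
$$
\frac{p!}{\prod_Km_l!}\;e^{-2sk}\exp\Big(\sum_lb_lY_l\Big),\qquad b_l=(2m_l+4)\mathbf 1_K(l).
$$
We have $\|b\|_1\le4p$ and $\sum b_lY_l=\sum\tau_jw_j$, where $w=-\mathcal Hb$. By the weak type inequality, at most $Cp$ indices satisfy $|w_j|>1$, and $\sum_{|w_j|\le1}w_j^2\le Cp$. Put $a_j=\theta\operatorname{sgn}(w_j)\mathbf 1_{\{|w_j|>1\}}$. Use Hoeffding's inequality where $|w_j|\le1$ and the bound $|\tau_j|\le\theta$ elsewhere. This gives
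$$
\mathbb E\exp\Big(\sum_lb_lY_l\Big)\le C^p\exp\Big(\sum_ja_jw_j\Big)=C^p\prod_{l\in K}y_l^{\,m_l+2},\qquad y_l=e^{2\mathcal Ha(l)}.
$$
By Lemma 3.1, the $i$th largest of the $y_l$, $l\in K$, is at most $C(p/i)^{4\theta}$. Hence $\prod_Ky_l^2\le C^p(p^p/p!)^{8\theta}\le C^p$ and $\sum_Ky_l\le C\omega(p)$. By the multinomial theorem,
$$
\prod_{l\in K}\frac{y_l^{m_l}}{m_l!}\le\frac{(C\omega(p))^{p-k}}{(p-k)!}.
$$
There are at most $\ell^k/k!$ choices of $K$ and at most $2^p$ choices of $(m_l)$. Therefore
$$
\mathbb EZ_s^p\le C^p\sum_{k=1}^p\binom pk(\ell e^{-2s})^k\omega(p)^{p-k},
$$
which proves the lemma. ∎

**Proposition 3.3.** *Suppose that $\ell=\ell_n\le n$ and $\ell/r_n^*\to\infty$. For every $\varepsilon>0$, almost surely the nodes are $(\sinh\pi\sigma,\varepsilon,\ell)$-regular for all large $n$.*

*Proof.* For $|u|\ge n^2$ we have $|W(u)|\le C/n$. Only $O(n^2)$ blocks remain. By the Borel–Cantelli lemma, it suffices to verify the conditions on one block $J$ outside an event of probability $O(n^{-4})$. Let $I=J\cap\mathbb Z$.

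Fix a large integer $M$. Below, $C$ does not depend on $M$, and $n$ is large in terms of $M$. For $|u-l|\le\frac12$ define
$$
F_M(u)=\sin\pi u\prod_{|j-l|\le M}\Big(1+\frac{\tau_j}{j-u}\Big),\qquad W_M=F_M-\sin\pi u,\qquad Y_l^M=\sum_{|j-l|>M}\frac{\tau_j}{j-l}.
$$
Then $F=F_M\exp(Y_l^M+O(1/M))$. By independence, $\mathbb EW_M(u)=0$ and
$$
\mathbb EW_M(u)^2=\sin^2\pi u\,\Bigg[\prod_{|j-l|\le M,\ |j|\le n}\Big(1+\frac{\sigma^2}{(j-u)^2}\Big)-1\Bigg].
$$
Euler's product for the sine gives the identity
$$
\sin^2\pi u\prod_{j\in\mathbb Z}\Big(1+\frac{\sigma^2}{(j-u)^2}\Big)=|\sin\pi(u+i\sigma)|^2=\sin^2\pi u+\sinh^2\pi\sigma .
$$
Hence $\mathbb EW_M^2\le\sinh^2\pi\sigma$ everywhere, with equality up to $O(1/M)$ on $[-n/2,n/2]$. Hoeffding's inequality also gives $\mathbb EF_M^4\le C$.

The integrals of $W_Me^{i\pi u}$, $W_M^2$ and $F_M^4$ over $J$ depend on at most $\ell+2M$ variables. Each variable changes them by at most a constant depending on $M$. By McDiarmid's inequality, outside an event of probability $O(n^{-4})$, they differ from their expectations by $O_M(\sqrt{\ell\log n})=o(\ell)$. In particular $\int_JF_M^4\le C\ell$. It remains to prove that
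$$
\int_J|F-F_M|^2\le C\ell M^{-1/4}.\tag{3.2}
$$
The proposition then follows from the Cauchy–Schwarz inequality by taking $M$ large.

The function $(\sum_I|Y_l^M|^2)^{1/2}$ of $\tau$ is convex. Its Lipschitz constant is bounded in terms of $M$, and its mean is at most $C\sqrt{\ell/M}$. By Talagrand's inequality, $\sum_I|Y_l^M|^2\le C\ell/M$ outside an event of probability $O(n^{-4})$. Call $l\in I$ *bad* if $|Y_l^M|>M^{-1/4}$. There are then at most $C\ell M^{-1/2}$ bad indices.

Apply Lemma 3.2 and Markov's inequality with $p=\lceil\log n\rceil$, and recall that $\omega(p)=o(\ell)$. Outside another event of probability $O(n^{-4})$,
$$
Z_0\le C\ell,\qquad Z_s\le C\ell M^{-1/4}\quad\text{for }e^{2s}=M^{1/4}.
$$
On the unit intervals around the indices that are not bad, we have $|F-F_M|\le CM^{-1/4}|F|$. By (3.1), their contribution to (3.2) is at most $CM^{-1/2}(\ell+Z_0)$. On the unit intervals around the bad indices, the integral of $F^2$ is at most $C(e^{2s}\ell M^{-1/2}+Z_s)$. The integral of $F_M^2$ there is at most $(C\ell M^{-1/2})^{1/2}(C\ell)^{1/2}$. Each of these is $O(\ell M^{-1/4})$, which proves (3.2). ∎

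**Theorem 3.4.** *Let the jitters be iid with mean zero, variance $\sigma^2>0$ and $|\tau_j|\le\theta<1/2$. If $r/r_n^*\to\infty$ and $r/n\to0$, then almost surely*
$$
\lim_{n\to\infty}E_n(r)=\tanh(\pi\sigma).
$$
*For every sequence $r=o(n)$, almost surely $\liminf E_n(r)\ge\tanh(\pi\sigma)$.*

*Proof.* Fix a small $\varepsilon>0$ and take $\ell=\lfloor\varepsilon^2r\rfloor$. By Proposition 3.3, Theorem 2.4 applies for all large $n$ with $\beta=\sinh\pi\sigma$, so that $\rho=\tanh\pi\sigma$. Let $\varepsilon\to0$ along a sequence. The last assertion follows by monotonicity, on replacing $r$ by $\max\{r,\lceil\sqrt n\rceil\}$. ∎

**Remark 2.** The lower bound applies to every choice of banded DCFs, including the least squares choice of [8]. Since
$$
\|I-\Psi^*D\Psi\|\le\|\Psi^{-1}-\Omega D\|\,\|\Psi\|
$$
and $\|\Psi\|$ is bounded uniformly in $n$, gridding with a sublinear bandwidth cannot converge in operator norm to the frame approximation $\Psi^{-1}$ in this setting.

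### 3.2. Bandwidths Below the Threshold

We begin with a deterministic form of Kadec's theorem with explicit DCFs.

**Proposition 3.5.** *Let $0<\theta<1/4$, and let $(\tau_j)_{j\in\mathbb Z}$ be any real sequence with $|\tau_j|\le\theta$. For all $f\in PW$,*
$$
(1-\sin2\pi\theta)\|f\|^2\le\sum_{j\in\mathbb Z}\frac{\cos2\pi\theta}{\cos2\pi\tau_j}\,|f(j+\tau_j)|^2\le(1+\sin2\pi\theta)\|f\|^2 .
$$
*In particular, $E_n(1)\le\sin2\pi\theta$.*

*Proof.* Write $\alpha=\pi\theta$, $\mathsf c=\cos\alpha$, $\mathsf s=\sin\alpha$ and $h=f+f''/\pi^2$. Put
$$
A_j=\frac{f(j+\theta)+f(j-\theta)}{2\mathsf c},\qquad B_j=\frac{f(j+\theta)-f(j-\theta)}{2\mathsf s},\qquad\zeta_j^2=\frac1{2\theta}\int_{-\theta}^\theta|h(j+u)|^2du.
$$
Let $\tau=\tau_j$ and $\delta=\mathsf s^2-\sin^2\pi\tau$. The Green function of $1+\pi^{-2}d^2/du^2$ on $[-\theta,\theta]$ gives
$$
f(j+\tau)-A_j\cos\pi\tau-B_j\sin\pi\tau=-\int_{-\theta}^\theta\Gamma(u)h(j+u)\,du,
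$$
where
$$
\Gamma(u)=\frac{\pi\sin\pi(\theta+\min\{\tau,u\})\,\sin\pi(\theta-\max\{\tau,u\})}{\sin2\alpha}.
$$
We have $0\le\Gamma\le\pi\delta/\sin2\alpha$. Applying the formula to a constant gives $\int\Gamma=\cos(\pi\tau)/\mathsf c-1\le\sqrt2-1$. Thus $2\theta\int\Gamma^2\le\frac\pi2(\sqrt2-1)\delta\le\delta$, and so
$$
|f(j+\tau)-A_j\cos\pi\tau-B_j\sin\pi\tau|\le\sqrt\delta\,\zeta_j .
$$

Define $N_j^\pm=\mathsf c|A_j|^2\pm\mathsf s|B_j|^2\pm\mathsf{cs}(\mathsf c\mp\mathsf s)\zeta_j^2$. Using $\cos^2\pi\tau=\mathsf c^2+\delta$ and $\sin^2\pi\tau=\mathsf s^2-\delta$, one checks that
$$
\frac{\cos^2\pi\tau}{\mathsf c}\pm\frac{\sin^2\pi\tau}{\mathsf s}\pm\frac{\delta}{\mathsf{cs}(\mathsf c\mp\mathsf s)}=\frac{\cos2\pi\tau}{\mathsf c\mp\mathsf s}.
$$
For the upper signs, apply the Cauchy–Schwarz inequality. For the lower signs, when $N_j^->0$, apply its reversed form $x_0y_0-\boldsymbol x\cdot\boldsymbol y\ge(x_0^2-|\boldsymbol x|^2)^{1/2}(y_0^2-|\boldsymbol y|^2)^{1/2}$, valid for $x_0\ge|\boldsymbol x|$ and $y_0\ge|\boldsymbol y|$. Since $\cos2\alpha=(\mathsf c-\mathsf s)(\mathsf c+\mathsf s)$, we obtain
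$$
(\mathsf c-\mathsf s)N_j^-\le\frac{\cos2\alpha}{\cos2\pi\tau_j}|f(j+\tau_j)|^2\le(\mathsf c+\mathsf s)N_j^+ .\tag{3.3}
$$
The left inequality is trivial when $N_j^-\le0$.

Write $f(u)=\int_{-1}^1g(t)e^{i\pi tu}dt$ and $d\mu=2|g|^2dt$, so that $\mu$ has mass $\|f\|^2$. By Parseval's identity, the sums of $|A_j|^2$, $|B_j|^2$ and $\zeta_j^2$ are the $\mu$-integrals of $\cos^2(\alpha t)/\mathsf c^2$, $\sin^2(\alpha t)/\mathsf s^2$ and $(1-t^2)^2$. Hence
$$
\sum_jN_j^\pm=\int\Big[\mathsf c\pm\mathsf s\mp\frac{\mathsf c\mp\mathsf s}{\mathsf{cs}}\Delta(t)\Big]d\mu,\qquad\Delta(t)=\mathsf s^2-\sin^2\alpha t-\mathsf c^2\mathsf s^2(1-t^2)^2 .
$$
By concavity of the sine on $[0,2\alpha]$,
$$
\mathsf s^2-\sin^2\alpha t=\sin(\alpha(1-t))\sin(\alpha(1+t))\ge\mathsf c^2\mathsf s^2(1-t^2),
$$
so $\Delta\ge0$. Summing (3.3) gives the bounds $(\mathsf c\pm\mathsf s)^2=1\pm\sin2\pi\theta$. The last assertion holds because every $f\in X$ vanishes at the integers $|j|>n$. ∎

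For the lower bounds, $\theta$ must reflect the true size of the jitter. We assume that for some $c_1,\nu>0$,
$$
\mathbb P\big(\pm\tau_0\ge(1-\eta)\theta\big)\ge c_1\eta^\nu\qquad(0<\eta\le1),\tag{3.4}
$$
for both signs. The uniform law on $[-\theta,\theta]$ and the symmetric law on $\{\pm\theta\}$ satisfy (3.4).

The obstruction is the classical extremal configuration for Kadec's theorem, in which the nodes are pushed away from one point. As in the Erdős–Rényi law for long runs [7], it occurs somewhere with length proportional to $\log n$. Its connection with the Hilbert matrix, which we use for $\theta<1/4$, also appears in [16].

**Theorem 3.6.** *Let the jitters be as in Theorem 3.4, and assume (3.4). If $r/r_n^*\to0$, then almost surely*
$$
\lim_{n\to\infty}E_n(r)=\sin(2\pi\min\{\theta,1/4\}).
$$

*Proof.* The upper bound follows from Proposition 3.5 if $\theta<1/4$, and from $D=0$ otherwise.

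Let $M=\lfloor c_0\log n\rfloor$. Say that there is a *gap* at $l_0$ if
$$
\operatorname{sgn}(k)\,\tau_{l_0+k}\ge\theta(1-|k|/M)\qquad(1\le|k|\le M).\tag{3.5}
$$
By (3.4), this has probability at least $c_1^{2M}(M!/M^M)^{2\nu}\ge n^{-1/4}$, provided $c_0$ is small. The interval $[-n/2,n/2]$ contains at least $\sqrt n$ disjoint windows of any given polylogarithmic length. So almost surely, for all large $n$, the center of some window is a gap. This remains true if we also require an event of probability at least $1/2$ that depends only on the other jitters in the window. In both cases below we index the nodes from such a center, so that the gap is at $0$.

**The case $\theta<1/4$.** Here $r=o(M)$. Choose integers $L$ with $L/r\to\infty$ and $L/M\to0$, and fix an integer $K>1$. Define vectors $y^\pm$ by
$$
y^\pm_{\pm k}=\frac{(-1)^k}{\sqrt{k\log K}}\qquad(L\le k\le KL),
$$
with all other entries zero. Then $\|y^\pm\|\to1$.

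Let $G=\Psi\Psi^*$. For $y=y^+\pm y^-$ we have
$$
\langle Gy,y\rangle=\Big\|\sum_ky_k\operatorname{sinc}(\cdot-\lambda_k)\Big\|^2+O(\|y\|_1^2/n),
$$
and the last term is $o(1)$. By (3.5), the jitters on the support of $y^\pm$ are within $KL/M$ of $\pm\theta$. Replacing them by $\pm\theta$ changes the sum by at most $(e^{\pi KL/M}-1)(\|y^+\|+\|y^-\|)=o(1)$ in norm. This follows from the Taylor expansion of the exponentials, as in [6]. After the replacement, each of the two groups of sinc functions is orthonormal. The inner products between the groups are
$$
\operatorname{sinc}(k+k'+2\theta)=\frac{(-1)^{k+k'}\sin2\pi\theta}{\pi(k+k'+2\theta)} .
$$
Passing to Riemann sums gives
$$
\langle G(y^+\pm y^-),y^+\pm y^-\rangle\to2\pm2h_K\sin2\pi\theta,\qquad h_K=\frac1{\pi\log K}\int_1^K\!\!\int_1^K\frac{dx\,dx'}{\sqrt{xx'}\,(x+x')}.
$$
In logarithmic variables the kernel is $1/(2\cosh(s/2))$, whose integral is $\pi$. Thus $h_K\to1$ as $K\to\infty$.

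Let $D$ be a Hermitian minimizer and $E=E_n(r)\le\sin2\pi\theta<1$. Then $(1-E)G^{-1}\le D\le(1+E)G^{-1}$, that is,
$$
\frac{G}{1+E}\le D^{-1}\le\frac G{1-E}.
$$
By Proposition 3.5, the spectra of $G$ and $D$ lie in a fixed compact subset of $(0,\infty)$. Expand $D^{-1}=\eta\sum_{i\ge0}(I-\eta D)^i$ with a small fixed $\eta>0$, as in the usual decay estimate for inverses of banded matrices [5]. The terms with $i<L/r$ do not connect the supports of $y^+$ and $y^-$, and the sum of the others tends to zero in norm. So $\langle D^{-1}y^+,y^-\rangle\to0$, and the form $D^{-1}$ has the same value at $y^++y^-$ and $y^+-y^-$ up to $o(1)$. Therefore
$$
\frac{1+h_K\sin2\pi\theta}{1+E}\le\frac{1-h_K\sin2\pi\theta}{1-E}+o(1).
$$
This gives $\liminf E\ge h_K\sin2\pi\theta$. Now let $K\to\infty$.

**The case $\theta\ge1/4$.** Now $\omega(M)/M\to\infty$ and $r=o(\omega(M))$. Choose integers $L\ge r$ with $L/M\to\infty$ and $L/\omega(M)\to0$, and put $N=LM^2$.

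We first record a global bound, in the original indexing. Almost surely, for all large $n$,
$$
\Big|\sum_{j\in K}\frac{\tau_j}{j-l}\Big|\le C\tag{3.6}
$$
for every integer $l$ and every interval $K$ of integers at distance at least $M/2$ from $l$. This is trivial for $|l|>n^2$. There are $O(n^4)$ other sums, and by Hoeffding's inequality each exceeds a level $C$ with probability at most $2e^{-cC^2M}$. A union bound with $C$ large proves (3.6). In particular $|Y_l|\le2\theta\log M+C$, so $e^{2Y_l}\le CM^2$ for all $l$.

Next we choose the gap. Use windows of radius $2N$, and relative to the center of a window let
$$
Y_l'=\sum_{M<|k|\le2N,\ k\ne l}\frac{\tau_k}{k-l}.
$$
Since $\mathbb Ee^{2Y_l'}\le C$, Markov's inequality shows that
$$
\sum_{2M<|l|\le N}(1+|l|/L)^{-2}e^{2Y_l'}\le CL
$$
with probability at least $1/2$. This event is independent of (3.5), so we may choose a gap at which it holds. By (3.6), $Y_l=Y_l'+O(1)$ for $2M<|l|\le N$. The indices $|l|>N$ contribute at most $CM^2L^2/N=CL$ to the corresponding sum for $Y_l$. Hence
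$$
\sum_{|l|>2M}(1+|l|/L)^{-2}e^{2Y_l}\le CL.\tag{3.7}
$$

Near the gap, write $\tau_k=\theta\operatorname{sgn}k+e_k$ with $|e_k|\le\theta|k|/M$ for $1\le|k|\le M$. For $1\le l\le\sqrt M$, the $e_k$ contribute at most
$$
\frac\theta M\sum_{1\le|k|\le M,\ k\ne l}\Big(1+\frac l{|k-l|}\Big)=O(1)
$$
to $Y_l$. The index $k=0$ contributes $O(1)$, and so do the indices $|k|>M$, by (3.6). Summing the remaining harmonic series gives $Y_l=2\theta\log(M/l)+O(1)$. Since $4\theta\ge1$,
$$
T:=\sum_{|l|\le2M}e^{2Y_l}\ge c\sum_{1\le l\le\sqrt M}(M/l)^{4\theta}\ge c\,\omega(M).\tag{3.8}
$$

Let $\phi(x)=\max\{1-|x-2|,0\}$, and define $f_\pm\in X$ by
$$
f_\pm=F\,\Sigma_\pm,\qquad\Sigma_\pm(u)=\sum_k\frac{\phi(\pm k/L)}{u-\lambda_k}.
$$
For $|u-l|\le\frac12$ we have
$$
|\Sigma_+(u)|\ge c\quad\text{and}\quad|\Sigma_+(u)+\Sigma_-(u)|\le CM/L\qquad(|l|\le2M),
$$
$$
|u-\lambda_l|\,|\Sigma_\pm(u)|\le C(1+|l|/L)^{-1}\qquad(l\in\mathbb Z).
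$$
The first bound holds because all terms have the same sign. The second follows by pairing $k$ with $-k$. The third is immediate for $|l|\ge4L$. For $|l|<4L$, treat the term $k=l$ separately and replace each other $u-\lambda_k$ by $l-k$, at a total cost $O(1)$. Then pair $k=l+i$ with $k=l-i$ and use the Lipschitz continuity of $\phi$.

By (3.1), (3.7) and (3.8),
$$
\|f_+\|^2\ge cT,\qquad\|f_++f_-\|^2\le C(M/L)^2\,T+CL=o(T).
$$
Hence $|\langle f_+,f_-\rangle|/(\|f_+\|\|f_-\|)\to1$. On the other hand, the samples of $f_+$ and $f_-$ are supported on index sets at distance at least $2L\ge r$. So $Q_D(f_+,f_-)=0$ for every $D$ of bandwidth $r$, and (2.1) gives $E_n(r)\to1$. ∎

**Remark 3.** For $\theta<1/4$, Theorem 3.6 shows that the ratio of the frame bounds in Proposition 3.5 cannot be improved uniformly over all jitters by any other choice of weights. Under (3.4), no matrix of bandwidth $o(\log n)$ is asymptotically better than these diagonal weights.

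## 4. Applications to Preconditioning

Although one gridding step cannot be uniformly accurate, it is an effective preconditioner. For positive definite $D$, the interpolation problem $\Psi\boldsymbol c=\hat{\boldsymbol f}$ is equivalent to $\Psi^*D\Psi\boldsymbol c=\Psi^*D\hat{\boldsymbol f}$. Let $\kappa_n(r)$ be the smallest condition number of $\Psi^*D\Psi$ over positive definite $D$ of bandwidth $r$. Rescaling $D$ shows that
$$
\kappa_n(r)=\frac{1+E_n(r)}{1-E_n(r)} .
$$
Theorems 3.4 and 3.6 therefore take the following form.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.4, including $r/r_n^*\to\infty$ and $r/n\to0$, almost surely $\kappa_n(r)\to e^{2\pi\sigma}$. Under the hypotheses of Theorem 3.6, almost surely*
$$
\kappa_n(r)\to\frac{1+\sin2\pi\theta}{1-\sin2\pi\theta}\quad\text{if }\theta<\tfrac14,\qquad\kappa_n(r)\to\infty\quad\text{if }\theta\ge\tfrac14 .
$$

Above the threshold, iterated gridding with the optimal $D$ thus contracts the error by the factor $\tanh(\pi\sigma)+o(1)$ per step. The factor in the standard conjugate gradient bound is $\tanh(\pi\sigma/2)+o(1)$.

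For uniform jitter we have $\sigma=\theta/\sqrt3$, so the limiting condition number is below $6.14$ for every $\theta<1/2$. The table lists some values of the limits.

| $\theta$ | $r_n^*$ | error below threshold | error above threshold | $\kappa$ below | $\kappa$ above |
|---|---|---|---|---|---|
| $1/8$ | $\log n$ | $0.707$ | $0.223$ | $5.83$ | $1.57$ |
| $1/4$ | $\log n\log\log n$ | $1$ | $0.425$ | $\infty$ | $2.48$ |
| $2/5$ | $(\log n)^{8/5}$ | $1$ | $0.620$ | $\infty$ | $4.27$ |

The result extends to product grids, in which each coordinate is jittered separately.

**Corollary 4.2.** *Fix $d\ge1$ and let $\Psi=\Psi_1\otimes\dots\otimes\Psi_d$, where the factors are jittered sampling matrices with a common law as in Theorem 3.4. Suppose that $r/r_n^*\to\infty$ and $r/n\to0$. Then the minimum of $\|I-\Psi^*D\Psi\|$, over all $D$ with $D_{jk}=0$ for $|j-k|_\infty\ge r$, converges almost surely to $\tanh(d\pi\sigma)$.*

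*Proof.* The tensor product of the optimal one-dimensional matrices gives condition number $e^{2d\pi\sigma}+o(1)$. After rescaling, this is the upper bound.

For the lower bound, take the functions $f_1,\dots,f_d$ from (2.10), and repeat the last paragraph of the proof of Theorem 2.4 with $U_tf_1\otimes\dots\otimes U_tf_d$ in place of $U_tf$. The frequencies of $\Phi$ now lie in $[-dr,dr]$, and the polynomial bound still holds. The number $\kappa$ is replaced by $\kappa^d=e^{2d\pi\sigma}$. ∎

## 5. Conclusion

For iid jitter, a constant window and as many modes as samples, we have determined the limiting operator error of optimal banded gridding on both sides of a critical bandwidth. Narrow bands are limited by a rare configuration of extreme jitters, provided that such jitters are not too unlikely. Once the band is wide enough to average out this configuration, the error drops to $\tanh(\pi\sigma)$, and it stays there for all sublinear bandwidths. The matrix (2.8), with $\varepsilon$ tending slowly to zero, attains this value and gives a bounded condition number for every $\theta<1/2$.

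We have not determined the error in the transition ranges $r\asymp r_n^*$ and $r\asymp n$. We have also not analyzed the cost of forming (2.8) or the rate of convergence in $n$. Oversampled data and general window functions are outside the scope of the theorems proved here.
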